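# One Missing Entry per Marginal: The Exact Limit of Polynomial-Time Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well missing data can be imputed in polynomial time when nothing is assumed about the data distribution. Each entry of a categorical table is deleted independently with probability $q$, and the completed table should have the correct $k$-column marginals. With unlimited computation, the mask-prediction game of Generative Adversarial Imputation Nets (GAIN) achieves vanishing error from polynomially many rows, none of which need be complete. In polynomial time, the optimal total variation error is exactly
$$\beta(k,q)=1-(1-q)^k-kq(1-q)^{k-1},$$
the probability that at least two of $k$ entries are missing. A linear program attains this error. Improving on it by any constant, for any $k\ge2$ and any rational $q$, would put NP in randomized quasi-polynomial time. The lower bound covers every imputer and every generative model trained on incomplete rows. Under the same assumption, no efficient training method reaches the GAIN equilibrium, even against discriminators that read two entries and one hint bit per output.

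## 1. Introduction

A table is usually imputed once and then analyzed many times. The imputer cannot know which correlations, contingency tables or small regressions will be computed, so it should at least preserve the marginals of a few columns at a time. In a wide table it must do so without seeing a complete row: with 200 columns and 20% of entries missing at independent positions, fewer than one row in $10^{19}$ is complete.

We study the most favorable mechanism, in which entries are deleted independently and completely at random (MCAR). Each low-order marginal is then easy to estimate from the rows in which it is observed. The question is whether complete rows with these marginals can be produced efficiently.

Existing theory falls into two groups. The first gives statistical guarantees. Yoon et al. (2018) introduced GAIN in order to learn without complete data, and proved that its population equilibrium is the true distribution. Their proof passes through the all-observed pattern. Identification and consistency results are known for other methods (Li et al., 2019; Basteri et al., 2026; Chérief-Abdellatif & Näf, 2026), but they do not give distribution-free algorithms that are polynomial in the dimension. Efficient algorithms are known for special families, such as Ising models (Goel et al., 2019).

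The second group gives hardness results for neighboring problems. Ullman & Vadhan (2011) used probabilistically checkable proofs (PCPs) to show that *private* synthetic data with correct pairwise marginals is hard to generate. We borrow their observation that correct marginals force a row to pass local tests. Bresler et al. (2014) showed that fitting a graphical model to given marginals is hard, but their algorithm is not given samples. Ghoshal et al. (2024) proved hardness of constraint satisfaction when a sufficiently small random fraction of one solution is revealed, assuming the Exponential Time Hypothesis and linear-size PCPs. An imputer receives much more: almost all of each of polynomially many solutions.

In this paper we find the exact threshold. An efficient imputer can repair the rows in which a marginal has one missing entry, for all marginals at once. In the worst case it must lose the entire probability of having two or more. To our knowledge, this is the first exact computational threshold for distribution-free imputation. The main new tool is an encoding that discloses nothing extra to any set of observed columns, yet confines the pairs of mutually consistent columns to a chordal graph. Counting cliques in chordal graphs then gives $\beta(k,q)$.

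## 2. Problem Formulation

Let $\mathbf X\in[A]^d$ have an arbitrary distribution $P$, where $[A]=\{1,\dots,A\}$. The mask $\mathbf M\in\{0,1\}^d$ is independent of $\mathbf X$ and has independent components with $\Pr(M_i=0)=q$. We observe $X_i$ if $M_i=1$, and $*$ otherwise. Throughout, $k\ge2$ and a rational $q\in(0,1)$ are fixed. We write $p=1-q$, $\lambda=\min(p,q)$ and $\beta=\beta(k,q)$. The marginal of $P$ on a set $S$ of columns is $P_S$.

### 2.1 Imputation

An *imputer* receives $n$ independent incomplete rows and fills in the missing entries. If $\hat P$ is the empirical distribution of the completed table, its *error* is
$$\max_{|S|=k}\mathrm{TV}(\hat P_S,P_S).$$

Our lower bounds concern an easier task. A *procedure* receives the same rows and outputs any one vector $\mathbf Y\in[A]^d$. Its *$k$-bias* is
$$\max_{|S|=k}\mathrm{TV}\big(\mathrm{law}(\mathbf Y_S),P_S\big),$$
where the law includes the randomness of the data. A procedure is *efficient* if $n$ and its running time are bounded by a polynomial in $d$ and $A$.

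An imputer gives a procedure by returning a random row of its table, and the bias is at most the expected error. A generative model gives a procedure by returning one sample after training. A procedure need not respect the observed entries.

## 3. The Adversarial Imputation Game

We recall the game of Yoon et al. (2018) and restrict it to local discriminators.

### 3.1 Generator

The generator $G$ completes an incomplete row to a vector $\hat{\mathbf X}$. On a finite dataset with masks $\mathbf m^1,\dots,\mathbf m^n$, we let it choose the completed table $\mathbf y=(\mathbf y^1,\dots,\mathbf y^n)$ directly.

### 3.2 Discriminator and Hint

The hint reveals the whole mask except for one random component $i$. The discriminator then predicts $M_i$ by $D_i(\hat{\mathbf X},\mathbf M_{-i})\in(0,1)$.

A *local feature* $\tau=(S,i,h,a)$ consists of a $k$-set $S$, an index $i\in S$, a hint pattern $h\in\{0,1\}^{S\setminus i}$ and a value $a\in[A]^S$. We call it *simple* if $h=\mathbf 1$, that is, if the hint says that the other entries in $S$ were observed.

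### 3.3 Objective

The discriminator maximizes, and the generator minimizes,
$$V(D,G)=\frac1d\sum_{i=1}^d\mathbb E\big[M_i\log D_i+(1-M_i)\log(1-D_i)\big].$$
The equilibrium value is $V^*=p\log p+q\log q$, attained with $D\equiv p$. Move the logit of this constant discriminator in the direction of a feature $\tau$. Up to the factor $1/d$, the derivative of the empirical objective is
$$g_\tau(\mathbf y)=\frac1n\sum_{r=1}^n(m^r_i-p)\,\mathbb 1\{\mathbf m^r_{S\setminus i}=h\}\,\mathbb 1\{\mathbf y^r_S=a\}.$$
The *local game* is $\min_{\mathbf y}\max_\tau|g_\tau(\mathbf y)|$, where $\mathbf y$ ranges over completions of the data.

## 4. Theoretical Analysis

Proofs are in the Supplementary Materials below. For $\alpha\in(0,1)$, put
$$\zeta=\sqrt{\frac{\log(4k(2dA)^k/\alpha)}{2n}}.$$
We first show that there is no statistical obstacle.

**Proposition 1.** *For every $P$, with probability at least $1-\alpha$, every solution of the local game has error $O_{k,q}(A^k\zeta)$.*

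Our main result identifies what remains achievable in polynomial time. Let RQP be the class of problems solvable with one-sided error in randomized time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

**Theorem 1.**

*(a) Algorithm 1 runs in time polynomial in $n,d,A$. For every $P$, with probability at least $1-\alpha$, its error is at most $\beta(k,q)+O_{k,q}(A^k\zeta)$.*

*(b) Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no efficient procedure has $k$-bias at most $\beta(k,q)-\varepsilon$ for all $P$ and all sufficiently large $d$ and $A$.*

Part (b) allows sample size and running time of any polynomial degree. It remains true when restricted to $A\le d^{c}$, for any fixed $c>0$. Under the randomized Exponential Time Hypothesis, it holds with $A\le2^{(\log\log d)^{O(1)}}$.

The failure can be detected by a very simple discriminator.

**Corollary 1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{RQP}$. Consider any efficient method that trains a generator $G$ and applies it to a fresh row. For infinitely many $(d,A)$ there are a distribution $P$ and a discriminator $D$, each of whose outputs reads two entries and one hint bit, such that*
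$$\mathbb E\,V(D,G)\ge V^*+\lambda^2p^2q^6/64 .$$

The exact threshold uses a growing alphabet, but a gap exists already for pairs of binary columns. There Proposition 1 gives any inverse-polynomial error from polynomially many rows.

**Theorem 2.** *There is a constant $C=C(q)$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient procedure for $A=2$ has $2$-bias at most $(\log d)^{-C}$ for all $P$ and all sufficiently large $d$.*

Two lemmas explain the value $\beta(k,q)$. Recall that a graph is *chordal* if it has no induced cycle of length at least four.

**Lemma 1 (chordal encoding).** *Fix $J$. Parties $1,\dots,J$ hold strings $c_1,\dots,c_J$ of at most $b$ bits. For each $C\subseteq[J]$ with $|C|\ge2$, let $\Phi_C$ be a Boolean circuit of size at most $b$ with input $c_C$. Call $c$ good if every $\Phi_C$ accepts. There are a randomized encoder, which extends each $c_a$ of a good $c$ to a string $y_a$ of $b^{O_J(1)}$ bits, and a test for each pair of parties, with the following properties.*

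1. *The encoder's output passes every pair test.*
2. *For every $O\subseteq[J]$, the law of $y_O$ depends only on $c_O$ and can be sampled from $c_O$.*
3. *For arbitrary strings $y_a$ with prefixes $c_a$, the graph of passing pairs is contained in a chordal graph in which every clique $C$ with $|C|\ge2$ satisfies $\Phi_C$.*

*The encoder, the sampler and the tests run in time $b^{O_J(1)}$.*

Removing induced cycles by repeated twisting is an idea from finite model theory (Otto, 2012; Hubička et al., 2022), as is forcing cliques to be consistent (Hodkinson & Otto, 2003). Lemma 1 is an algebraic version with polynomial length and the exact privacy property 2.

**Lemma 2.** *In a chordal graph on $J$ vertices with no clique larger than $\omega\le J$, a random $k$-set is a clique with probability at most $1-\beta(k,1-\omega/J)+k^2/J$.*

To prove Theorem 1(b), we let a row encode a zero-knowledge proof that a formula is satisfiable. The proof is secret-shared so that seeing a fraction $p$ of the columns is useless, whereas consistent sets of slightly larger density can be decoded. If the formula is unsatisfiable, such sets are rare. Lemmas 1 and 2 then force every vector to fail nearly a fraction $\beta(k,q)$ of the $k$-column tests.

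## 5. Algorithm

For a simple feature, each row's contribution to $g_\tau$ involves at most one imputed entry. This part of the local game is therefore a linear program.

> **Algorithm 1: Imputation against simple features**
>
> 1. Give each missing cell a variable probability vector on $[A]$.
> 2. For each simple feature $\tau$, let $\bar g_\tau$ be the expectation of $g_\tau$ when the cells are drawn from these vectors. It is an affine function of the variables.
> 3. Minimize $\max_{\tau\text{ simple}}|\bar g_\tau|$ by linear programming.
> 4. Draw the missing cells independently from the resulting vectors.

## 6. Values of the Threshold

Our results concern the worst case, and we report no experiments. Table 1 evaluates the threshold. The rate $q=0.2$ is the default in the experiments of Yoon et al. (2018).

**Table 1.** Optimal polynomial-time error $\beta(k,q)$.

| | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
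|---|---|---|---|---|
| $q=0.05$ | 0.0025 | 0.007 | 0.023 | 0.086 |
| $q=0.2$ | 0.04 | 0.104 | 0.263 | 0.624 |
| $q=0.5$ | 0.25 | 0.5 | 0.813 | 0.989 |

## 7. Conclusion

Incomplete rows determine all low-order marginals, and the GAIN game turns them into a correct table. Efficient methods lose exactly the probability that two entries of a marginal are missing together. Under our complexity assumption, any stronger guarantee for an efficient imputer must therefore restrict the data distribution. Our hard distributions are artificial, and we do not determine the exact threshold for a fixed alphabet.

## Supplementary Materials

### A. Proofs of Proposition 1 and Theorem 1(a)

Let $\mathbf x$ be the true table, so that $\mathbb E g_\tau(\mathbf x)=0$. Consider the quantities $g_\tau(\mathbf x)$ and the empirical frequencies of the events
$$\{\mathbf x_S=a\},\qquad\{\mathbf m_S=\mathbf 1,\ \mathbf x_S=a\},\qquad\{\text{at least two entries in }S\text{ are missing}\}.$$
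There are at most $k(2dA)^k$ such quantities. By Hoeffding's inequality, all are within $\zeta$ of their means with probability at least $1-\alpha/2$. Assume that this holds.

**Proposition 1.** Since $\mathbf x$ is a completion, a solution $\mathbf y$ has $|g_\tau(\mathbf y)|\le\zeta$ for all $\tau$. Fix $S$ and $a$. For $h\in\{0,1\}^S$, let $\nu_h$ be the frequency of $\{\mathbf m_S=h,\mathbf y_S=a\}$ divided by $\Pr(\mathbf M_S=h)$. For $h'\in\{0,1\}^{S\setminus i}$,
$$g_{(S,i,h',a)}(\mathbf y)=pq\,\Pr(\mathbf M_{S\setminus i}=h')\,(\nu_{h',1}-\nu_{h',0}).$$
So the values of $\nu$ at neighboring patterns differ by at most $\zeta/\lambda^{k+1}$. Also $|\nu_{\mathbf 1}-P_S(a)|\le\zeta/\lambda^k$. Since $\hat P_S(a)$ is a convex combination of the $\nu_h$, it is within $(k+1)\zeta/\lambda^{k+1}$ of $P_S(a)$. Summing over $a$ gives the claim. ∎

**Theorem 1(a).** The true table is feasible, so the linear program has value at most $\zeta$. Rows are rounded independently. Hence, except with probability $\alpha/2$, every simple feature has $|g_\tau(\mathbf y)|\le2\zeta$, and so $|g_\tau(\mathbf y)-g_\tau(\mathbf x)|\le3\zeta$.

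Only rows in which $i$ is the sole missing entry of $S$ contribute to this difference. Among those rows, the numbers of occurrences of $a$ in $\mathbf y$ and in $\mathbf x$ therefore differ by at most $3n\zeta/p$. Rows with no missing entry in $S$ agree on $S$. The remaining rows form a fraction at most $\beta+\zeta$. Thus
$$\mathrm{TV}(\hat P_S,P_S)\le\beta+\zeta+\frac{3kA^k\zeta}{2p}+\frac{A^k\zeta}2.\qquad∎$$

### B. Proofs of Lemmas 1 and 2

**Lemma 1.** All arithmetic is over $\mathbb F_2$. We lengthen the strings in steps, using fresh randomness in every construction. Each step keeps the earlier tests. At every stage, the test of a pair $a,a'$ has the form $T_{aa'}(y_a,y_{a'})=0$, where $T_{aa'}$ is a list of $b^{O_J(1)}$ polynomials of degree $O_J(1)$.

*Clique step.* This step is in the style of Ishai et al. (2007). Do the following for each $C$ with $|C|\ge2$. Let $z$ consist of $c_C$ and the wire values of $\Phi_C$. Split it uniformly as $z=\sum_{a\in C}z^a$, and give $z^a$ to party $a$.

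The gate equations, the requirement that the output is 1, and the requirements that the input blocks of $z$ equal the $c_a$ all have degree at most two. Each can therefore be written as
$$\sum_{\{a,a'\}\subseteq C}\psi_{aa'}=0,$$
where $\psi_{aa'}$ has degree at most two and involves only the data of $a$ and $a'$. For each such equation, give party $a$ bits $r_{aa'}$, $a'\in C\setminus a$, drawn uniformly among the solutions of
$$r_{aa'}+r_{a'a}=\psi_{aa'}\ \text{ for each pair},\qquad\sum_{a'}r_{aa'}=0\ \text{ for each party}.\tag{1}$$
A pair tests its own pair equation and its two party equations.

Each unknown in (1) occurs in exactly two equations, and the graph joining equations that share an unknown is connected. Such a system is solvable exactly when its right-hand sides sum to zero. This shows that the encoder is well defined and passes the tests. It also shows that if all pairs in $C$ pass, then $\Phi_C$ accepts $c_C$.

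We check property 2. If $C\subseteq O$, the sampler runs the encoder. Otherwise, the shares $z^a$ with $a\in C\cap O$ are uniform. Fix any values of these parties' $r$-bits that satisfy the equations of (1) involving only $C\cap O$. The remaining equations and unknowns again form a connected system whose right-hand sides sum to zero. So these values extend to a solution, and by linearity the number of extensions does not depend on them. The $r$-bits of $C\cap O$ are thus uniform subject to equations that $O$ can compute.

*Cycle step.* Let $y_a$ and $T_{aa'}$ be the current strings and tests. Take a sequence of $j\ge4$ distinct parties, renamed $1,\dots,j$, and regard it as a cycle. Let $Z_a$ be a vector of formal variables of the same length as $y_a$. For every chord $aa'$ of the cycle, choose one polynomial from the list $T_{aa'}(Z_a,Z_{a'})$, and let $\Psi$ be the product of the chosen polynomials. We do the following for every sequence and every such product.

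Write $|_a$ for the substitution $Z_a=y_a$, and let $\Psi^*=\Psi|_1|_j$. Draw a uniformly random polynomial $R(Z_1,\dots,Z_j)$ of degree at most $e$, where $e=O_J(1)$ bounds the degrees of all the products. Give party $a<j$ the polynomial $R_a=R|_a$, and give party $j$ the polynomial $R_j=(R+\Psi^*)|_j$. Add the tests
$$R_a|_{a+1}=R_{a+1}|_a\quad(a<j),\qquad R_j|_1=R_1|_j+\Psi|_1|_j.\tag{2}$$
These are identities between coefficients. They are therefore equations of degree $O_J(1)$ in the bits of two parties. All lengths remain $b^{O_J(1)}$.

Every $a$ with $1<a<j$ forms a chord with $1$ or with $j$. The encoder's strings pass the old test of that chord, so
$$\Psi^*|_a=0\qquad(1<a<j).\tag{3}$$
It follows that the encoder passes (2).

If $j\notin O$, or if $1,j\in O$, the new data of $O$ can be generated directly from $y_O$. If $j\in O$ and $1\notin O$, then by (3) every member $a$ of $O$ on the cycle receives $(R+\Psi^*)|_a$, and $R+\Psi^*$ is uniform. So property 2 is preserved.

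Now take arbitrary strings that pass all the tests (2) of a cycle. Evaluating at $Z=y$ gives
$$R_1(y)=\dots=R_j(y)=R_1(y)+\Psi(y),$$
so $\Psi(y)=0$ for every product $\Psi$. If every chord failed its old test, some product would be nonzero. Hence some chord passes its old test.

*Iteration.* Perform the clique step and then $\binom J2+1$ cycle steps. For arbitrary final strings, let $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ be the graphs of pairs that pass the tests of the successive stages. Some $r$ has $\Gamma_r=\Gamma_{r+1}$. Every cycle of length at least four in $\Gamma_{r+1}$ has a chord in $\Gamma_r$, so $\Gamma_r$ is chordal. It contains the final graph, and its cliques are cliques of $\Gamma_0$. This proves property 3. ∎

**Lemma 2.** The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique. Counting $k$-cliques by their last vertex gives at most
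$$\sum_{a=1}^J\binom{\min(a-1,\omega)}{k-1}=\binom\omega k+(J-\omega)\binom\omega{k-1}.$$
This is the number of $k$-sets with at most one element outside a fixed $\omega$-set. Sampling $k$ vertices with and without replacement differ by at most $k^2/J$ in total variation. ∎

### C. Cited Results and Constants

Gur et al. (2024, Theorem 2) prove the following. Formulas $\varphi$ of length $N$ in 3SAT have a non-adaptive PCP of polynomial length, with $O(\log N)$ random bits, $O(1)$ bit queries, perfect completeness and soundness $1/2$. For satisfiable $\varphi$, the joint law of any $N$ bits of the random honest proof can be sampled in polynomial time from $\varphi$ alone.

We apply three standard transformations. Write the verifier as a 3-CNF formula, with auxiliary variables for each random string. Convert it to a gap instance with three variables per clause and five occurrences per variable (Papadimitriou & Yannakakis, 1991; Feige, 1998). Then repeat the clause–variable game in parallel a constant number of times (Raz, 1998). In each step, an honest new value is a function of $O(1)$ old values. This gives the following.

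**Fact 1.** *For each $\eta>0$ there is a polynomial-time map from $\varphi$ to a biregular bipartite graph on $\mathcal L\cup\mathcal R$, with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. The degrees and $|\Sigma|$ depend only on $\eta$. A labeling $(a_x)$ satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$.*

- *If $\varphi$ is unsatisfiable, no labeling satisfies more than a fraction $\eta$ of the edges.*
- *If $\varphi$ is satisfiable, there is a random labeling that satisfies all edges and whose restriction to any $c_\eta N$ vertices can be sampled in polynomial time from $\varphi$. Here $c_\eta>0$ is a constant.*

We also use a special case of the bivariate testing theorem of Polishchuk & Spielman (1994).

**Fact 2.** *Let $U$ be a finite subset of a field, and let $e\le|U|/10$. Suppose two functions on $U\times U$ disagree on less than $1/100$ of the points. Suppose the first has degree at most $e$ on every row, and the second has degree at most $e$ on every column. Then some polynomial of degree at most $e$ in each variable agrees with both on all but $1/50$ of the points.*

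We may assume $\varepsilon<\beta$. The constants are chosen in the following order. First,
$$\gamma=\min\Big\{\frac{\varepsilon}{16k},\frac q5\Big\},\qquad L=\Big\lceil\frac2\gamma\Big\rceil,\qquad\rho=\frac{\gamma}{4L},\qquad\eta=\frac{\varepsilon\rho^2}{300}.$$
Apply Fact 1 with this $\eta$, and let $\Lambda$ be the degree of the vertices in $\mathcal R$. Put
$$s=2|\Sigma|,\qquad\theta=\frac{\rho^2}{100s^2},\qquad\delta=\frac{\theta}{8\Lambda},\qquad\xi=\frac{\rho}{400\Lambda}.$$
Choose an integer $\Delta$ with $\gamma\Delta\ge4$ and $e^{-2\gamma^2\Delta}\le\delta$. Put
$$\kappa=\lceil(p+\gamma)\Delta\rceil,\qquad t=\lceil\gamma\Delta\rceil,\qquad\text{so that}\quad\kappa+t\le(p+3\gamma)\Delta.$$
Finally, $w$ is a sufficiently large constant, and $N\to\infty$. "Polylogarithmic" always refers to $N$.

### D. From Labels to Sites

We share each label by a bivariate polynomial, following Ben-Or et al. (1988). Let $\mathbb F\supseteq\Sigma$ be a prime field with $\ell+1$ elements, where $\ell=\Theta(\log^2N)$. Put $I=\mathbb F\setminus\{0\}$ and $K=\lfloor\theta\ell\rfloor$. For a non-square $\omega_0\in\mathbb F$, the polynomial
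$$Q_{uv}(x,y)=\prod_{a\in\Sigma}\big((x-a)^2-\omega_0(y-\pi_{uv}(a))^2\big)$$
has degree $s$. Its zeros in $\mathbb F^2$ are exactly the pairs of labels that satisfy $uv$.

Given a labeling that satisfies all edges, we draw the following *tables*.

- For each vertex $u\in\mathcal L\cup\mathcal R$, a uniform symmetric polynomial $f_u(x,y)$ of degree at most $K$ in each variable, subject to $f_u(0,0)=a_u$.
- For each edge $uv$, a uniform symmetric polynomial $h_{uv}(x,y)$ of degree at most $sK$ in each variable, subject to
$$x\,h_{uv}(x,0)=Q_{uv}\big(f_u(x,0),f_v(x,0)\big).\tag{4}$$
This is possible because the right-hand side vanishes at $x=0$.

Row $i$ of a table $f$ is the polynomial $f(i,\cdot)$. A *site* is a pair $(u,i)\in\mathcal L\times I$. Its *symbol* consists of row $i$ of $f_u$, together with row $i$ of $f_v$ and of $h_{uv}$ for every neighbor $v$. A symbol has a polylogarithmic number $b_0$ of bits. The *block* $B_v$ of $v\in\mathcal R$ is the set of the $\Lambda\ell$ sites $(u,i)$ with $u$ adjacent to $v$.

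An arbitrary $b_0$-bit symbol at $(u,i)$ is *valid* if it encodes rows of degree at most $sK$ that satisfy (4) at $x=i$ for every neighbor $v$. Symbols at $(u,i)$ and $(u',j)$ are *compatible* if both are valid and, for every table that both hold, the first symbol's row evaluated at $j$ equals the second symbol's row evaluated at $i$. Honest symbols are pairwise compatible.

**Lemma 3.** *Let $\varphi$ be satisfiable. Consider independent events, also independent of the labeling and tables, each of which exposes at most two sites lying in a common block. Suppose that for each site, the probabilities of the events exposing it sum to at most $\delta$. Then, except with probability $2^{-N}$ over the events, the exposed symbols can be sampled in polynomial time from $\varphi$.*

*Proof.* Let $I'\subseteq I$ have at most $K$ elements, and put $z(x)=\prod_{i\in I'}(1-x/i)$. Adding a multiple of $z(x)z(y)$ to a vertex table changes its label arbitrarily and fixes its rows in $I'$. So the law of these rows does not depend on the label.

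Similarly, let $g$ have degree at most $sK$ and vanish on $I'$. The symmetric polynomial
$$g(x)z(y)+z(x)g(y)-g(0)z(x)z(y)$$
vanishes on the rows in $I'$ and equals $g(x)$ at $y=0$. So, given the vertex tables, the law of the rows of $h_{uv}$ in $I'$ depends only on the values $h_{uv}(i,0)$, $i\in I'$. By (4), these values are determined by the same rows of $f_u$ and $f_v$.

Call a vertex *overread* if more than $K$ exposed sites hold its table. Use Fact 1 to sample the labels of all overread vertices and their neighbors. Generate all vertex tables, with $0$ in place of each unknown label. For an edge $uv$ with $u\in\mathcal L$ overread, generate $h_{uv}$ honestly. For any other edge, at most $K$ rows of $h_{uv}$ are exposed. Choose $h_{uv}(x,0)$ to satisfy (4) at those rows, and extend it to a uniform symmetric table. By the preceding paragraphs, the exposed symbols have the correct law.

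It remains to check that at most $c_\eta N$ labels are needed. A table is held by at most $\Lambda\ell$ sites, so the expected number of events that expose one of them is at most $\theta\ell/8$. An overread vertex requires more than $K/2$ such events, which has probability $e^{-\Omega(\ell)}$ by the Chernoff bound. Vertices at pairwise distance greater than four are overread independently. Since degrees are bounded, needing more than $c_\eta N$ labels requires $c'N$ overread vertices at such distances, for a constant $c'>0$. This has probability at most $(N^{O(1)}e^{-\Omega(\ell)})^{c'N}\le2^{-N}$. ∎

**Lemma 4.** *Assign one symbol to each site. Suppose that at least a fraction $\varepsilon/16$ of the vertices $v\in\mathcal R$ have a set $U\subseteq B_v$ with $|U|\ge\rho|B_v|$, in which every site is incompatible with at most $\xi|B_v|$ others. Then $\varphi$ is satisfiable.*

*Proof.* For $u\in\mathcal L$, let $r_u(i)$ be the value at $0$ of the $f_u$-row held by $(u,i)$, taken to be $0$ if the symbol is malformed. Consider the polynomials of degree at most $sK$ that agree with $r_u$ on at least $\rho\ell/4$ points. Any $L'$ of them satisfy
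$$L'\rho\ell/4-\tbinom{L'}2sK\le\ell,$$
and this fails for $L'=\lceil8/\rho\rceil$. So there are at most $9/\rho$ of them. Their values at $0$ that lie in $\Sigma$ are the *candidates* of $u$.

Fix $v$ and $U$ as in the statement. Every site in $U$ is compatible with another, and so is valid. Put $U_u=\{i:(u,i)\in U\}$, and call $u$ *heavy* if $|U_u|\ge\rho\ell/2$. At least a fraction $\rho/2$ of the neighbors of $v$ are heavy. For heavy $u$ we have $s^2K+1\le|U_u|/10$.

Fix a heavy $u$ and one of the tables $f_u,f_v,h_{uv}$. On $U_u\times U_u$, compare "row $i$ at $j$" with "row $j$ at $i$". They disagree on a fraction at most $2\xi\Lambda/\rho=1/200$, so Fact 2 gives a polynomial of degree at most $sK$ in each variable. A held row that differs from the corresponding row of this polynomial does so at $9/10$ of the points or more. Hence fewer than $1/40$ of the rows differ.

Call the three polynomials $F_u,F^u_v,H_u$. For at least $9/10$ of the indices in $U_u$, all three held rows match them. The polynomial
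$$Q_{uv}\big(F_u(x,0),F^u_v(x,0)\big)-xH_u(x,0)$$
vanishes at these indices and has degree at most $s^2K+1$, so it is zero. Setting $x=0$ shows that $(F_u(0,0),F_v^u(0,0))$ satisfies $uv$. Moreover, $F_u(0,0)$ is a candidate of $u$.

For distinct heavy $u,u'$, compatibility gives $F_v^u(i,j)=F_v^{u'}(j,i)$ on at least a fraction $0.81-1/200$ of $U_u\times U_{u'}$. A nonzero polynomial of these degrees vanishes on at most $1/5$ of that grid. Hence $F^u_v(0,0)$ is the same for all heavy $u$. Give $v$ this label.

Give each $u\in\mathcal L$ a uniformly random candidate, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac\varepsilon{16}\cdot\frac\rho2\cdot\frac\rho9>\eta.$$
By Fact 1, $\varphi$ is satisfiable. ∎

### E. From Sites to Columns

We next split each symbol into $\Delta$ shares. We use Shamir's scheme together with hash tags, a standard device for pruning a decoding list. The list size must not depend on $\Delta$.

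Identify symbols with elements of $\mathbb K=\mathbb F_{2^{b_0}}$, and fix $\Delta$ distinct points of $\mathbb K$. For polynomials $r_2,\dots,r_t$ over $\mathbb K$ of degree at most $L$, put
$$\mathrm{tag}(\sigma)=(\sigma,r_2(\sigma),\dots,r_t(\sigma)).$$
To *share* $\sigma$, take a polynomial of degree less than $\kappa+t$ whose top $t$ coefficients are $\mathrm{tag}(\sigma)$ and whose other $\kappa$ coefficients are uniform. Evaluate it at the $\Delta$ points. Any $\kappa$ shares are independent and uniform. A set of $\kappa+t$ shares *decodes to* $\sigma$ if its interpolating polynomial has top coefficients $\mathrm{tag}(\sigma)$.

**Lemma 5.** *One can find $r_2,\dots,r_t$ in time $2^{O(b_0)}$ such that, for every word in $\mathbb K^\Delta$, its subsets of $\kappa+t$ shares decode to at most $L$ different symbols.*

*Proof.* Choose the polynomials uniformly at random. A fixed word yields at most $2^\Delta\le|\mathbb K|$ vectors of top coefficients. Any $L+1$ of these with distinct first coordinates are all tags with probability $|\mathbb K|^{-(t-1)(L+1)}$. A union bound gives failure probability at most $|\mathbb K|^{\Delta-(t-2)(L+1)}$. This is less than one because $t-2\ge\gamma\Delta/2$. Exhaustive search finds a suitable choice. ∎

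The next lemma is a form of clique testing (Goldreich et al., 1998). We prove it by the container argument of Kleitman & Winston (1982), which was applied to clique testing by Blais & Seth (2023).

**Lemma 6.** *Let $w$ be large in terms of $\rho,\xi,\varepsilon$, and consider a graph on a vertex set $B$ with $|B|\ge w$. Suppose a random $w$-subset contains a clique of size at least $2\rho w$ with probability at least $\varepsilon/16$. Then there is a set $U$ with $|U|\ge\rho|B|$ in which every vertex has at most $\xi|B|$ non-neighbors.*

*Proof.* Suppose there is no such set. Order the vertices. Given any set $C$, start from $U=B$ and repeat the following while $|U|\ge\rho|B|$. Delete the first vertex $x\in U$ that has more than $\xi|B|$ non-neighbors in $U$. If $x\in C$, record $x$ and delete its non-neighbors too. Call the final set $U(C)$.

The recorded set $F$ has at most $1/\xi$ elements, and $U(F)=U(C)$. If $C$ is a clique, then $C\subseteq F\cup U(F)$.

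Draw the $w$-subset as a sequence. There are at most $(w+1)^{1/\xi}$ choices for the positions of $F$. Given the vertices at these positions, the others are sampled without replacement from a set in which $U(F)$ has density at most $3\rho/2$. At least $2\rho w-1/\xi\ge7\rho w/4$ of them must fall in $U(F)$. By Hoeffding's inequality, the total probability is at most $(w+1)^{1/\xi}e^{-\rho^2w/8}<\varepsilon/16$, a contradiction. ∎

**The columns.** There are $\Delta$ columns for each site. A *panel* consists of a vertex $v\in\mathcal R$ and a $w$-subset of $B_v$, and so has $J=w\Delta$ columns. For a set $C$ of these columns, let $\Phi_C$ require the following:

- for every site with at least $\kappa+t$ columns in $C$, the first $\kappa+t$ of those shares decode to a symbol;
- the decoded symbols are pairwise compatible.

This is a circuit of polylogarithmic size, and honest shares satisfy it. We apply Lemma 1 to each panel, with the columns as parties and the shares as the strings $c_a$.

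An entry of a column consists of one share and, for each panel containing the column, an extension as in Lemma 1. A column lies in $O(\ell^w)$ panels. Hence
$$d=N^{O(1)},\qquad A=2^{(\log N)^{O(1)}}.$$

**The distribution.** For satisfiable $\varphi$, a draw from $P_\varphi$ consists of a fresh labeling from Fact 1, fresh tables, independent sharings of the symbols, and independent extensions for all panels.

**The test.** Choose a uniform panel and a uniform $k$-subset $S$ of its columns. Accept if all pairs in $S$ pass that panel's pair tests. Let $\mathrm{val}(\mathbf y)$ be the acceptance probability of $\mathbf y\in[A]^d$. The test reads only $\mathbf y_S$, and it is defined whether or not $\varphi$ is satisfiable.

### F. Proofs of Theorem 1(b) and Corollary 1

**Completeness.** Every vector in the support of $P_\varphi$ passes every test, by property 1 of Lemma 1.

**Simulation.** *For satisfiable $\varphi$, an incomplete row from $P_\varphi$ can be sampled from $\varphi$ alone, in quasi-polynomial time, up to total variation $2^{-\Omega(N)}$.*

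Draw the mask, and expose a site if more than $\kappa$ of its columns are observed. Sites are exposed independently, each with probability at most $e^{-2\gamma^2\Delta}\le\delta$. Sample the exposed symbols by Lemma 3 and share them honestly. At every other site, draw the observed shares uniformly. Finally, for each panel, draw the observed extensions from the observed shares by property 2 of Lemma 1. The only errors are the exceptional event of Lemma 3 and the approximation of rational probabilities by fair coins.

**Soundness.** *If some $\mathbf y$ has $\mathrm{val}(\mathbf y)>1-\beta+3\varepsilon/4$, then $\varphi$ is satisfiable.*

Call a panel *rich* if $\Phi_C$ accepts for some $C$ with $|C|>(p+4\gamma)J$. In any other panel, the passing pairs lie in a chordal graph with no clique larger than $(p+4\gamma)J$. The function $\beta(k,\cdot)$ is increasing and $k$-Lipschitz. By Lemma 2, the acceptance probability in such a panel is at most
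$$1-\beta(k,q-4\gamma)+k^2/J\le1-\beta+\varepsilon/2.$$
So at least a fraction $\varepsilon/4$ of the panels are rich.

By Lemma 5, the shares in $\mathbf y$ give each site a list of at most $L$ symbols, and this list does not depend on the panel. Since $\kappa+t\le(p+3\gamma)\Delta$, a rich panel has at least $\gamma w$ sites with at least $\kappa+t$ columns in $C$. These sites have listed symbols that are pairwise compatible.

Choose one symbol from each list, uniformly and independently, with an arbitrary choice for an empty list. In a rich panel, the expected number of these sites that receive their compatible symbol is at least $\gamma w/L=4\rho w$. For large $w$, this number is at least $2\rho w$ with probability at least $1/2$. So, for some fixed assignment, at least a fraction $\varepsilon/8$ of the panels contain at least $2\rho w$ pairwise compatible sites.

Consequently, for at least a fraction $\varepsilon/16$ of the vertices $v$, the compatibility graph on $B_v$ satisfies the hypothesis of Lemma 6. Lemmas 6 and 4 show that $\varphi$ is satisfiable.

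**The reduction.** Suppose an efficient procedure has $k$-bias at most $\beta-\varepsilon$. Let $\varphi$ be satisfiable, and let $\mathbf Y$ be the output on rows from $P_\varphi$. Every test reads $k$ columns and always accepts under $P_\varphi$, so
$$\mathbb E\,\mathrm{val}(\mathbf Y)\ge1-\beta+\varepsilon.\tag{5}$$
Since $\mathrm{val}\le1$, we have $\mathrm{val}(\mathbf Y)>1-\beta+3\varepsilon/4$ with probability at least $\varepsilon/4$.

Given an arbitrary $\varphi$, simulate the $n=2^{(\log N)^{O(1)}}$ rows and run the procedure, stopping any computation that exceeds its time bound. Accept if the output has value greater than $1-\beta+3\varepsilon/4$. By soundness, an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $\varepsilon/4-n2^{-\Omega(N)}$. Repetition places 3SAT in RQP. This proves Theorem 1(b). ∎

For the remarks after Theorem 1, append constant columns. Padding to $d\ge A^{1/c}$ keeps the reduction quasi-polynomial. Padding to $d=2^{\lceil\sqrt N\rceil}$ gives $A\le2^{(\log\log d)^{O(1)}}$ and a running time of $2^{O(\sqrt N)}$. In both cases the total simulation error tends to zero.

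**Corollary 1.** Take $k=2$ and $\varepsilon=q^2/2$, and let $\hat{\mathbf X}$ be the imputation of a fresh row. The reduction used only (5). Hence, for infinitely many satisfiable $\varphi$, a random test rejects $\hat{\mathbf X}$ with probability at least $q^2/2$. Probabilities here include the training.

For a test on columns $\{i,j\}$, consider its rejection probability conditional on $(M_i,M_j)$. It is zero at $(1,1)$. Let $\chi_i$ be the largest absolute change in this probability caused by flipping $M_i$, over all tests that read column $i$ and both values of the other mask bit. Then the test rejects with probability at most $\chi_i+\chi_j$. By biregularity, all columns are read equally often, so $\frac1d\sum_i\chi_i\ge q^2/4$.

For the test and the value $h$ that attain $\chi_i$, put $\phi_i=\pm\mathbb 1\{\text{the test rejects}\}\,\mathbb 1\{M_j=h\}$. Choose the sign so that
$$a_i:=\mathbb E[\phi_i(M_i-p)]\ge\lambda pq\chi_i.$$
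Set $D_i=p+pq\,a_i\phi_i/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the $i$-th term of the objective exceeds $V^*$ by
$$\mathbb E\log\big(1+a_i\phi_i(M_i-p)/2\big)\ge a_i^2/4.$$
Averaging over $i$ and applying Jensen's inequality completes the proof. ∎

### G. Proof of Theorem 2

We use the sites of Section D, with the constants for $k=2$ and $\varepsilon=q^2/2$. For each $v\in\mathcal R$ and each pair of sites in $B_v$, take a NAND circuit of polylogarithmic size that checks compatibility. On bits, a gate with inputs $z_1,z_2$ and output $z_3$ is described by the equation $z_1+z_2+2z_3-z_4=2$, where $z_4$ is a slack bit. Add an equation setting each circuit's output to 1.

Let $z$ collect all symbol bits, wire bits and slack bits, and put
$$\Pi(z)=\sum_jz_j(z_j-1)+\sum_{\text{equations}}(\text{left side}-\text{right side})^2.$$
On integer vectors, every term is a nonnegative integer. Honest vectors have $\Pi=0$. If all terms belonging to the sites and circuits of $B_v$ vanish, the sites of $B_v$ are pairwise compatible. For unsatisfiable $\varphi$, Lemma 4 shows that this happens for at most half of the vertices $v$. Each term belongs to $O(1)$ blocks, so in that case $\Pi(z)\ge c|\mathcal R|$ for every integer vector $z$, with $c>0$ a constant.

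Encode each bit $z_j$ by $2m+1$ binary columns, uniformly distributed subject to containing exactly $m+z_j$ ones. Decode any such string as its number of ones minus $m$. This turns $\Pi$ into a nonnegative quadratic polynomial $f$ in the columns.

After deletion, the numbers of observed ones and zeros are independent, with laws $\mathrm{Bin}(m+z_j,p)$ and $\mathrm{Bin}(m+1-z_j,p)$. Given these numbers, the arrangement is uniform. By unimodality and the standard bound on binomial probabilities,
$$\mathrm{TV}\big(\mathrm{Bin}(m+1,p),\mathrm{Bin}(m,p)\big)=p\max_r\Pr(\mathrm{Bin}(m,p)=r)\le\frac1{\sqrt{mq}}.$$
So the laws of the incomplete string for $z_j=0$ and $z_j=1$ are within $\delta'=2/\sqrt{mq}$ in total variation. They can be written as $(1-\delta')\mu+\delta'\mu_{z_j}$, with all three components explicit distributions on the two counts.

A simulator therefore needs each bit $z_j$ only with probability $\delta'$, independently. Each bit is determined by at most two sites in one block, and each site affects polylogarithmically many bits. A polylogarithmic $m$ thus meets the hypothesis of Lemma 3, and incomplete rows can be simulated in polynomial time up to error $2^{-\Omega(N)}$.

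The absolute coefficients of $f$ sum to $|\mathcal R|(\log N)^{O(1)}$. After padding if necessary, $N\le d\le N^{O(1)}$. For large $C$, a $2$-bias of at most $(\log d)^{-C}$ gives $\mathbb Ef(\mathbf Y)\le c|\mathcal R|/4$ when $\varphi$ is satisfiable. Run the procedure on simulated rows, and accept if $f(\mathbf Y)<c|\mathcal R|$. Satisfiable formulas are accepted with probability at least $3/4-o(1)$, and unsatisfiable ones never are. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
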